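\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{Assumption}

\def\col{{:}}
\def\R{\mathbb{R}}
\def\Ex{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\OO{\mathcal{O}}
\def\KK{\mathcal{K}}
\def\RR{\mathcal{R}}
\def\MM{\mathcal{M}}
\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\X{\boldsymbol{X}}
\def\Y{\boldsymbol{Y}}
\def\cl{\underline{c}}
\def\cu{\overline{c}}
\def\tV{\widetilde{V}}
\def\gain{\mathrm{gain}}
\def\cost{\mathrm{cost}}

\begin{document}

\title{\bf Hull-Assisted Ternary Screening: Exact Sublinear Decoding of Hidden Markov Models from Model-Free Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical decoders for hidden Markov models (HMMs) pass over all $n$ observations, and do so again whenever a parameter changes. The procedure QATS of M\"osching, Li and Munk needs only logarithmic time per segment. However, it is approximate, and its cumulative sums must be recomputed for each model.

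We remove both restrictions. The data are stored once, in $\OO(n\log n)$ operations and without knowledge of the model. Afterwards, the exact Viterbi path can be computed for any $m$-state HMM with emissions in a one-parameter exponential family and with sticky transitions. For a symmetric chain this takes $\OO(s_\beta m^3\log n)$ operations on every data sequence, where $s_\beta$ is the number of segments of the optimal path when the switching penalty is multiplied by a fixed factor below $1/2$. A reduction from set disjointness shows that $1/2$ is sharp, under a standard conjecture. For data from an HMM with rare changes, $s$ in expectation, the expected time is $\OO(s\log n)$, also with estimated parameters. Bayes-optimal decoding and exact posterior sampling then take polylogarithmic expected time per segment as well. With additional logarithmic factors, these expected-time results extend to exponential families of any fixed dimension.
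\end{abstract}

\section{Introduction}
\label{Sec:Intro}

A hidden Markov model (HMM) couples an unobserved Markov chain $\X=(X_t)_{t=1}^n$ on $\{1,\ldots,m\}$, $m\ge2$, with observations $\Y=(Y_t)_{t=1}^n$. Given $\X$, the observations are independent, and $Y_t$ has density $f_{X_t}$. Three ways of recovering the hidden path from data $\y$ are in common use: the most likely path, or \textit{Viterbi path}; the sequence of most likely states, or \textit{pointwise maximum a posteriori} (PMAP) path; and a draw from the posterior distribution. The standard algorithms need $\OO(m^2n)$ operations for each of them \citep{Viterbi,Rabiner,Chib}. In Viterbi training, Gibbs sampling and model comparison, the same recording is decoded many times with different parameters. If the chain rarely changes state, each pass over the data produces only a short list of segments. We ask whether the cost of a pass can be made proportional to the length of that list.

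We consider homogeneous chains with initial probabilities $\pi_i>0$, transition probabilities $p_{ij}>0$ and emission densities
\begin{equation}
\label{Eq:Family}
 f_i(y)=f_0(y)\exp(\theta_i y-\psi_i).
\end{equation}
Until Section~\ref{Sec:Multi}, $y$ is real. This includes normal emissions with a common variance, as well as Poisson, binomial and exponential emissions. A \textit{model} is a choice of $m$, $(\pi_i)$, $(p_{ij})$, $(\theta_i)$ and $(\psi_i)$. The factor $f_0$ plays no role in decoding.

We write $a\col b=\{a,\ldots,b\}$ and $(a,b]=(a+1)\col b$, and set $\min\emptyset=\infty$. A \textit{segment} of a path is a maximal run of equal states, and paths are returned as lists of segments. Operations on real numbers, including $\exp$, $\log$, rounding and the generation of a uniform variable, are exact and have unit cost.

\subsection{Fast decoding}
\label{Sec:Fast}

Exact accelerations of Viterbi have mostly concerned the factor $m^2$, see for instance \citet{Cairo}. Regarding $n$, \citet{Lifshits} compress sequences over a finite alphabet, which saves a logarithmic factor on data of positive entropy. \citet{Hassan} parallelize the recursions, with linear total work. \citet{Wiedenhoeft} accelerate Gibbs sampling by wavelet compression, at the price of sampling from an approximation of the posterior.

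Our starting point is the Quick Adaptive Ternary Segmentation (QATS) of \citet{QATS}. They store cumulative sums of log-densities, and recursively fit paths with at most three segments by means of the optimistic search of \citet{Kovacs}. A path with $s$ segments is obtained in $\OO(sm^3\log n)$ operations. This path need not be a Viterbi path. Its analysis is confined to two states and noiseless data, and risk bounds are left for future research. Moreover, the stored sums depend on the model, so that each new model costs $\OO(mn)$ operations.

\subsection{Storage of data}
\label{Sec:Earlier}

If the model is known when the data are stored, one may as well store the Viterbi path itself. The problem is therefore to find one representation that serves all models.

For two states, decoding amounts to selecting intervals with large sums in a single sequence of scores \citep{Csuros}. \citet{Sakai} and \citet{JoKoppl} constructed data structures that find the interval with the largest sum after an arbitrary constant has been subtracted from all entries. The latter handles subranges, with space $\OO(n\log n)$ and query time $\OO(\log^2n)$. Convex hulls of cumulative sums also underlie the online change point detector of \citet{Romano}. Our storage is a variant of these constructions, and we claim no novelty for it. Such structures compare only two states at a time. The difficulty is to decode $m\ge3$ states with few such comparisons. Indeed, Appendix~\ref{App:Sharp} shows that even the best path with three segments can be hard to find.

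\subsection{Our contribution}

We introduce \textit{Hull-Assisted Ternary Screening} (HATS), which computes an exact Viterbi path from model-free storage. To describe its cost, consider a symmetric chain, for which each change of state lowers the log-likelihood by the same penalty $\lambda>0$. Let $s_\beta$ be the number of segments of the optimal path when this penalty is replaced by $\beta$. Our results are as follows.

\medskip
\noindent 1) \emph{A worst-case bound.} For $\beta=\vartheta\lambda$ with fixed $\vartheta<1/2$, HATS takes $\OO(s_\beta m^3\log n)$ operations (Theorem~\ref{Thm:Main}). Nothing is assumed about the data, the separation of the states or the lengths of the segments.

\noindent 2) \emph{A threshold at half the penalty.} For any $\vartheta>1/2$, such a bound with nearly linear storage would contradict the set disjointness conjecture, already for three normal states (Theorem~\ref{Thm:Sharp}).

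\noindent 3) \emph{The speed of QATS without loss of accuracy.} If the data come from an HMM with rare changes, about $s$ of them, the expected time is $\OO(s\log n)$. This holds simultaneously for all models near the true one (Theorem~\ref{Thm:Rare}).

\noindent 4) \emph{Posterior inference.} In the same setting, the Bayes risk is attained up to $1/n$ misclassifications, and exact posterior paths are drawn, in polylogarithmic expected time per segment (Theorem~\ref{Thm:Post}). All three decoding tasks extend to multivariate exponential families (Theorem~\ref{Thm:Multi}).
\medskip

We know of no earlier exact decoder for $m\ge3$ states with logarithmic cost per segment from storage that does not depend on the model. Two ideas are taken from \citet{QATS}: the data are stored cumulatively, and paths with three segments play a central role. Here these paths serve as a test rather than as an estimator. As long as no third segment can pay off, the Viterbi recursion may jump ahead. The main step of the analysis shows that every interruption of a jump yields a profit of $\lambda-2\beta$ for paths with penalty $\beta$.

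Section~\ref{Sec:Procedure} describes HATS and proves the worst-case bound. Section~\ref{Sec:Analysis} states the other results, and Section~\ref{Sec:Discussion} discusses their limits. The remaining proofs are in the appendix.

\section{Description of the procedure}
\label{Sec:Procedure}

\subsection{Scores and walks}

Let $S_t=y_1+\cdots+y_t$ for $t\in0\col n$, and define
\[
 G_i(t):=\theta_iS_t-t(\psi_i-\log p_{ii}),\qquad
 c_{ij}:=\log\frac{p_{jj}}{p_{ij}},\qquad
 V_0(i):=\log\frac{\pi_i}{p_{ii}}.
\]
We abbreviate $G_i(u,v):=G_i(v)-G_i(u)$ and $G_{ji}:=G_j-G_i$. Thus $G_{ji}(u,v)$ is what state $j$ gains over state $i$ on $(u,v]$. Up to a constant, the complete log-likelihood of a path $\x$ is
\[
 V_0(x_1)+\sum_{t=1}^nG_{x_t}(t-1,t)-\sum_{t=1}^{n-1}c_{x_tx_{t+1}}.
\]
Let $\cl$ and $\cu$ be the smallest and the largest of the $c_{ij}$ with $i\ne j$. Let $\lambda$ be the largest number such that
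\begin{equation}
\label{Eq:Sticky}
 c_{ij}+c_{ji}\ge2\lambda\quad(i\ne j),\qquad
 c_{hi}+c_{ij}\ge c_{hj}+\lambda\quad(h,i,j\text{ distinct}).
\end{equation}
Then $2\cl-\cu\le\lambda\le\cu$.

\begin{Assumption}
\label{Aspt:Sticky}
The chain is \emph{sticky}, that is, $\lambda>0$.
\end{Assumption}

In words, a detour is less likely than a direct transition. This holds for \textit{symmetric} chains, in which all off-diagonal $p_{ij}$ are equal and smaller than the diagonal ones. Then $\cl=\cu=\lambda$. These are the chains simulated by \citet{QATS}. The assumption also holds whenever the off-diagonal $p_{ij}$ are small and of the same order.

We write the Viterbi recursion as
\begin{equation}
\label{Eq:Viterbi}
 V_t(j)=\max_i\bigl\{V_{t-1}(i)+G_i(t-1,t)-c_{ij}\bigr\},\qquad t\in1\col(n-1).
\end{equation}
A Viterbi path is obtained by maximizing $V_{n-1}(j)+G_j(n-1,n)$ and backtracking.

It is convenient to allow segments of length zero. A \textit{walk} $P$ from $(a,i_0)$ to $(t,i_r)$ with $r=r(P)$ changes consists of states $i_0\ne i_1\ne\cdots\ne i_r$ and times $a=u_0\le u_1\le\cdots\le u_{r+1}=t$. Set
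\[
 \gain(P):=\sum_{k=0}^rG_{i_k}(u_k,u_{k+1}),\qquad
 \cost(P):=\sum_{k=1}^rc_{i_{k-1}i_k}.
\]
By \eqref{Eq:Sticky}, the numbers $c_{ij}-\lambda1_{[i\ne j]}$ satisfy the triangle inequality. Hence a walk from state $h$ to state $i$ with $r$ changes has
\begin{equation}
\label{Eq:Cost}
 \cost(P)\ge
 \begin{cases}
 r\lambda&\text{if }h=i,\\
 c_{hi}+(r-1)\lambda&\text{if }h\ne i.
 \end{cases}
\end{equation}
The $c_{ij}$ satisfy the triangle inequality too, so $V_u(j)\ge V_u(i)-c_{ij}$ for $u\ge1$. Together with \eqref{Eq:Viterbi}, this gives, for $1\le a\le t\le n-1$,
\begin{equation}
\label{Eq:Walks}
 V_t(j)=\max\bigl\{V_a(i)+\gain(P)-\cost(P)\bigr\},
\end{equation}
where the maximum is over all $i$ and all walks $P$ from $(a,i)$ to $(t,j)$. We call the expression in braces the \textit{value} of $P$, and a maximizer \textit{optimal}.

\subsection{Model-free storage}

Whatever the model, each $G_{ji}(t)$ is a linear function of the point $(t,S_t)$. It therefore suffices to store suitable convex hulls, as detailed in Appendix~\ref{App:Storage}.

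\begin{Lemma}
\label{Lem:Storage}
Any $\y\in\R^n$ can be stored, with $\OO(n\log n)$ operations and memory, in such a way that the following are found in $\OO(\log n)$ operations, for any $F(t)=\alpha S_t-\alpha't$ with $\alpha,\alpha'\in\R$, any $a\le b$ and any $z\in\R$:

(i) a maximizer of $F$ on $a\col b$;

(ii) the first $t\ge a$ with $F(t)\ge z$, or with $F(t)>z$;

(iii) the first $v\ge a$ such that $F(v)-F(u)>z$ for some $u\in a\col v$.
\end{Lemma}

Item (iii) is the stopping time of the CUSUM rule of \citet{Page}.

\subsection{Ternary screening}

HATS computes $V_t$ only at a few times. Suppose that $V_a$ is known for some $a\in1\col(n-2)$. For $t\ge a$ and $h\ne i$, let
\[
 \tV_t(i):=V_a(i)+G_i(a,t),\qquad
 D_{ih}(t):=\tV_t(i)-\tV_t(h)+c_{hi}.
\]
The margin $D_{ih}(t)$ compares staying in $i$ from time $a$ on with staying in $h$ and moving to $i$ at time $t$. Define
\begin{equation}
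\label{Eq:Times}
 \tau_i:=\max_{h\ne i}\,\min\{t\ge a:D_{ih}(t)\ge\lambda\},\qquad
 \kappa_i:=\min_{h\ne i}\,\min\{t\ge a:D_{ih}(t)<0\}.
\end{equation}
State $i$ is \textit{active} if $\tau_i<\kappa_i$. Its margins need not reach $\lambda$ at the same time, so activity can be decided by pairwise comparisons. For active $i$ and $j\ne i$, put
\begin{equation}
\label{Eq:End}
 b_{ij}:=\min\{v:G_{ji}(u,v)>\lambda\text{ for some }u\in\tau_i\col v\}.
\end{equation}
Let $b$ be the minimum of $n-1$ and all these $b_{ij}$. Then $b>a$. We call $a\col b$ a \textit{stage}, and say that it is \textit{closed by $i$} if $b=b_{ij}$ for some $j$.

\begin{Lemma}
\label{Lem:Jump}
For $t\in a\col(b-1)$ and every state $j$,
\begin{equation}
\label{Eq:Jump}
 V_t(j)=\max_i\,\max_{u\in a\col t}\bigl\{\tV_u(i)-c_{ij}+G_j(u,t)\bigr\}.
\end{equation}
\end{Lemma}

\begin{proof}
Let $P$ be an optimal walk in \eqref{Eq:Walks} with the fewest changes. We must show that $r(P)\le1$. Suppose instead that $P$ starts in $i$, moves to $k$ at time $u$, and then moves to $l$ at time $v\le t$.

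Let $h\ne i$. For $u'\in a\col u$, compare $P$ with the walk that stays in $h$ until $u'$, moves to $i$ and then follows $P$. Optimality gives $D_{ih}(u')\ge0$. Next, compare $P$ with the walk that stays in $h$ until $u$ and then follows $P$ from state $k$ on. This gives $\tV_u(i)-c_{ik}\ge\tV_u(h)-c_{hk}$, and so
\[
 D_{ih}(u)\ge c_{hi}+c_{ik}-c_{hk}\ge\lambda.
\]
Therefore $\tau_i\le u<\kappa_i$, and $i$ is active. Since $v<b\le b_{ik}$, we have $G_{ki}(u,v)\le\lambda$. Staying in $i$ until $v$, instead of visiting $k$, thus loses at most $\lambda$ in gain and saves $c_{ik}+c_{kl}-c_{il}\ge\lambda$ in cost. The resulting walk is optimal and has fewer changes, a contradiction.
\end{proof}

\subsection{Complete algorithm}

Given the storage of Lemma~\ref{Lem:Storage} and a model, HATS proceeds as follows.
\begin{enumerate}
\item[(0)] Compute $\lambda$ and $V_1$, and set $a\leftarrow1$.
\item[(1)] If $a=n-1$, go to (3). Otherwise, find the active states and the end $b$ of the stage from \eqref{Eq:Times} and \eqref{Eq:End}, using Lemma~\ref{Lem:Storage}(ii) and (iii).
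\item[(2)] Compute $V_{b-1}$ from \eqref{Eq:Jump}, using Lemma~\ref{Lem:Storage}(i) with $F=G_{ij}$. Compute $V_b$ from \eqref{Eq:Viterbi}. Record the maximizers, set $a\leftarrow b$ and return to (1).
\item[(3)] Maximize $V_{n-1}(j)+G_j(n-1,n)$, backtrack through the recorded maximizers, and delete segments of length zero.
\end{enumerate}
The deletion does not increase the cost. By Lemma~\ref{Lem:Jump}, the output is therefore a Viterbi path. Step (0) takes $\OO(m^3)$ operations, and each stage takes $\OO(m^2\log n)$.

\subsection{Computational complexity}

For $\beta\ge0$, let $s_\beta$ be the smallest number of segments of a path that maximizes
\begin{equation}
\label{Eq:Beta}
 \sum_{t=1}^nG_{x_t}(t-1,t)-\beta\,\#\{t:x_t\ne x_{t+1}\}.
\end{equation}
For a symmetric chain with uniform initial distribution, $s_\lambda$ is the number of segments of a Viterbi path. HATS does not use $\beta$, which enters only the analysis.

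A stage may end even though the Viterbi path has no change nearby. The next lemma shows that every closed stage nevertheless produces a profit at the penalty $\beta$.

\begin{Lemma}
\label{Lem:Profit}
Let $0\le\beta<\lambda/2$, and let the stage $a\col b$ be closed by $i$. For every $a'\in b\col(n-1)$, there is a walk $P'$ from $(a,i)$ to $(a',i)$ with
\[
 \gain(P')-\beta\,r(P')\ \ge\ V_{a'}(i)-V_a(i)+\lambda-2\beta.
\]
\end{Lemma}

\begin{proof}
Call $V_a(i)+\gain(P')-\beta r(P')-V_{a'}(i)$ the profit of $P'$.

Suppose first that $V_{a'}(i)=\tV_{a'}(i)$. By \eqref{Eq:End}, $G_{ji}(u,b)>\lambda$ for some $j$ and some $u\ge a$. The walk that equals $j$ on $(u,b]$ and $i$ elsewhere has profit larger than $\lambda-2\beta$.

Suppose now that $V_{a'}(i)>\tV_{a'}(i)$. Let $P$ be an optimal walk from time $a$ to $(a',i)$. Denote its first state by $h$ and its number of changes by $r\ge1$. If $h=i$, take $P'=P$. By \eqref{Eq:Cost}, its profit is at least $r(\lambda-\beta)\ge\lambda-2\beta$.

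If $h\ne i$, let $u$ be the time of the first change of $P$. Let $t_h\le\tau_i$ be the first time at which $D_{ih}\ge\lambda$, and put $t=\min(u,t_h)$. Let $P'$ stay in $i$ until $t$ and follow $P$ afterwards. Then
\begin{align}
 V_a(i)+\gain(P')
 &=V_a(h)+\gain(P)+\tV_t(i)-\tV_t(h)\nonumber\\
 &=V_{a'}(i)+\cost(P)-c_{hi}+D_{ih}(t)\nonumber\\
 &\ge V_{a'}(i)+(r-1)\lambda+D_{ih}(t).\label{Eq:Splice}
\end{align}
If $t_h\le u$, then $D_{ih}(t)\ge\lambda$ and $r(P')\le r+1$. The profit is at least $r\lambda-(r+1)\beta\ge\lambda-2\beta$.

If $u<t_h$, then $u<\kappa_i$ because $i$ is active, and so $D_{ih}(t)\ge0$. In this case $P'$ can pass from $i$ directly to the second state of $P$, so that $r(P')\le r$. If $r$ were $1$, then $P'$ would be constant and \eqref{Eq:Splice} would give $\tV_{a'}(i)\ge V_{a'}(i)$, which we have excluded. Hence $r\ge2$, and the profit is at least $(r-1)\lambda-r\beta\ge\lambda-2\beta$.
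\end{proof}

\begin{Theorem}
\label{Thm:Main}
Let $\y\in\R^n$ be stored as in Lemma~\ref{Lem:Storage}. For every model that satisfies Assumption~\ref{Aspt:Sticky}, HATS returns a Viterbi path. For every $\beta\in[0,\lambda/2)$, it does so in
\[
 \OO\Bigl(\frac{\cu}{\lambda-2\beta}\;s_\beta\,m^3\log n\Bigr)
\]
operations, with an absolute implied constant. For a symmetric chain and $\beta=\vartheta\lambda$, the first factor equals $1/(1-2\vartheta)$.
\end{Theorem}

\begin{proof}
It remains to count the stages. Fix $i$, and let the stages closed by $i$ start at $a_1<\cdots<a_N$. Apply Lemma~\ref{Lem:Profit} with $(a,a')=(a_k,a_{k+1})$ for $k<N$, and concatenate. This gives a walk $P'$ from $(a_1,i)$ to $(a_N,i)$ with
\[
 \gain(P')-\beta r(P')\ge V_{a_N}(i)-V_{a_1}(i)+(N-1)(\lambda-2\beta).
\]
Let $\x^\beta$ maximize \eqref{Eq:Beta} with $s_\beta$ segments, and let $\Gamma$ be its gain on $(a_1,a_N]$. Substituting $P'$ into $\x^\beta$ on this interval adds at most $r(P')+2$ changes and cannot increase \eqref{Eq:Beta}. Hence
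\[
 \gain(P')-\beta r(P')\le\Gamma+2\beta.
\]
On the other hand, $\x^\beta$ yields a walk from $(a_1,i)$ to $(a_N,i)$ with gain $\Gamma$ and at most $s_\beta+1$ changes. By \eqref{Eq:Walks},
\[
 V_{a_N}(i)-V_{a_1}(i)\ge\Gamma-(s_\beta+1)\cu.
\]
The three inequalities give $N(\lambda-2\beta)\le(s_\beta+1)\cu+\lambda\le3s_\beta\cu$. Every stage except possibly the last is closed by some state. There are thus at most $1+3ms_\beta\cu/(\lambda-2\beta)$ stages.
\end{proof}

Two consequences are worth noting. First, suppose that $\cu/(\lambda-2\beta)$ is bounded and $s_\beta m^3\le n$. Then storing and decoding together take $\OO(n\log n)$ operations. For $m\gg\log n$, this is less than is needed to evaluate all emission densities. Second, HATS accesses the data only through differences $G_{ji}$, as $V_t$ matters only up to a common additive constant. For arbitrary positive densities that are known at storage time, one may store each sequence $\log(f_j/f_i)(y_t)$ as in Lemma~\ref{Lem:Storage}. The theorem then holds for all sticky transition matrices chosen later.

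\section{Theoretical analysis}
\label{Sec:Analysis}

\subsection{Sharpness}
\label{Sec:Sharp}

One would like to take $\beta=\lambda$ in Theorem~\ref{Thm:Main}, so that the cost is governed by the output alone. The next result shows what any factor above $1/2$ would imply.

\begin{Theorem}
\label{Thm:Sharp}
Fix $\lambda>0$ and $\vartheta\in(1/2,1]$. Consider the symmetric three-state models with penalty $\lambda$ and normal emissions of common variance. Suppose that every $\y\in\R^n$ can be stored in space $\Sigma(n)$ so that, for each such model, a Viterbi path is found in time $s_{\vartheta\lambda}\,Q(n)$.

Then any sets $A_1,\ldots,A_U\subseteq1\col J$ can be stored in space $\Sigma(n)+\OO(n)$, with $n=(2U+4)J+1$, so that for any $u,v$ it is decided in time $\OO(Q(n))$ whether $A_u\cap A_v=\emptyset$.
\end{Theorem}

It is conjectured that deciding disjointness in polylogarithmic time, for a family of sets of total size $N$, requires space $N^{2-o(1)}$; see \citet{Goldstein} for the background. We use only this weak form. The exact time--space trade-off proposed in that paper is now known to fail (see the account in arXiv:2612.48857).

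If $\Sigma(n)=n^{1+o(1)}$ and $Q$ were polylogarithmic, the weak form would be false. To see this, tabulate the answers for the $\OO(N^{5/3})$ pairs in which one set has more than $N^{1/3}$ elements. Two disjoint smaller sets stay disjoint with probability at least $1/2$ under a random map into $1\col\lceil2N^{2/3}\rceil$. Hence there are $\OO(\log N)$ maps such that each disjoint pair stays disjoint under one of them. Applying Theorem~\ref{Thm:Sharp} once per map gives total space $N^{5/3+o(1)}$.

\subsection{Rare changes and estimated parameters}
\label{Sec:Rare}

On noisy data, $s_\beta$ can be much larger than the true number of segments. We now show that the expected cost of HATS is governed by the true number.

\begin{Assumption}
\label{Aspt:Rare}
Fix $m$, $K\ge1$ and distinct distributions with densities $f_1^o,\ldots,f_m^o$ of the form \eqref{Eq:Family}, with parameters $\theta_i^o,\psi_i^o$. Under each of them, $e^{\varepsilon|y|}$ is integrable for some $\varepsilon>0$. Let $1/n\le p\le p_0$, where $p_0$ is a sufficiently small constant, and put $\ell:=\log(1/p)$ and $s:=np$. Let $\MM_p$ be the set of $m$-state models with
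\[
 p/K\le p_{ij}\le Kp\quad(i\ne j),\qquad
 |\theta_i-\theta_i^o|+|\psi_i-\psi_i^o|\le K/\ell.
\]
The pair $(\X,\Y)$ follows a model in $\MM_p$ with emission densities $f_i^o$.
\end{Assumption}

The expected number of segments of $\X$ is then of order $s$. Whenever this assumption is in force, $p_0$ and all implied constants may depend on $m$, $K$ and the $f_i^o$, but not on $n$ or $p$.

\begin{Theorem}
\label{Thm:Rare}
Under Assumption~\ref{Aspt:Rare}, there is a random variable with expectation $\OO(s\log n)$ that bounds the running time of HATS for all models in $\MM_p$.
\end{Theorem}

As the bound is simultaneous, the model may be chosen after looking at the data. Only logarithmic accuracy is required of the emission parameters, and only the right order of magnitude of the transition probabilities.

\subsection{Posterior decoding and sampling}
\label{Sec:Post}

Posterior probabilities involve all paths, not only the best one. We control them with a different test. Put $H:=\cl-\log(4m\cl)$. An interval $(a,b]\subseteq(1,n-1]$ is \textit{calm for $k$} if
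\begin{equation}
\label{Eq:Calm}
 G_{jk}(u,v)+(v-u)/\cl\le H\qquad\text{for all }j\ne k\text{ and }a\le u<v\le b.
\end{equation}
This can be checked by Lemma~\ref{Lem:Storage}(iii). Away from the ends of a calm interval, the posterior chain is in state $k$ with high probability, and it forgets the boundary conditions.

\begin{Theorem}
\label{Thm:Post}
Under Assumption~\ref{Aspt:Rare}, the storage of Lemma~\ref{Lem:Storage} allows one, for every model in $\MM_p$,

(i) to compute a path whose posterior expected number of misclassified states exceeds that of the PMAP path by at most $1/n$;

(ii) to draw a path exactly from the posterior distribution.

\noindent There is a random variable with expectation $\OO(s\,\ell^3\log n)$ that bounds both running times for all models in $\MM_p$. In (ii), the time is averaged over the random numbers of the sampler.
\end{Theorem}

For the true model, (i) attains the Bayes risk up to $1/n$. The transition counts and emission sums of a sampled path can be read off the $S_t$ in constant time per segment. Hence an exact Gibbs sweep needs no pass over the data while the parameters remain in $\MM_p$.

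\subsection{Multivariate emissions}
\label{Sec:Multi}

Now let $y,\theta_i\in\R^d$ in \eqref{Eq:Family}, with $d$ fixed and $\theta_iy$ a scalar product. After passing to sufficient statistics, this includes finite alphabets and normal emissions with state-dependent covariances.

\begin{Theorem}
\label{Thm:Multi}
The data can be stored in $\OO(n\log^3n)$ operations, without knowledge of the model, so that the following holds under Assumption~\ref{Aspt:Rare}. An exact Viterbi path can be computed, and both tasks of Theorem~\ref{Thm:Post} can be performed, in expected time $\OO(s\log^{3d+4}n)$. The bound is simultaneous over $\MM_p$ in the sense of Theorem~\ref{Thm:Post}.
\end{Theorem}

\section{Discussion}
\label{Sec:Discussion}

Logarithmic cost per segment requires neither an approximation of the Viterbi path nor knowledge of the model at storage time. Our results have several limits. They concern homogeneous chains with positive transition probabilities, whereas QATS is defined more generally. The sharpness of the factor $1/2$ is conditional, and the case $\beta=\lambda/2$ is open. For posterior sampling and for $d\ge2$ we have bounds in expectation, but no counterpart of Theorem~\ref{Thm:Main}. Finally, all statements count exact operations, and no implementation has been tested.

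\appendix

\section{Proof of Lemma~\ref{Lem:Storage}}
\label{App:Storage}

Build a balanced binary tree on $0\col n$. At the node with interval $I$, store the polygons
\[
 \KK_I:=\mathrm{conv}\{(t,S_t):t\in I\},\qquad
 \RR_I:=\mathrm{conv}\{(v-u,S_v-S_u):u,v\in I,\ u\le v\}.
\]
Each has at most $2|I|$ vertices, because their first coordinates take at most $|I|$ values. If $I$ has left child $I'$ and right child $I''$, then
\[
 \KK_I=\mathrm{conv}(\KK_{I'}\cup\KK_{I''}),\qquad
 \RR_I=\mathrm{conv}\bigl(\RR_{I'}\cup\RR_{I''}\cup\{z''-z':z'\in\KK_{I'},\,z''\in\KK_{I''}\}\bigr).
\]
Hulls of unions and Minkowski sums of convex polygons are computed in linear time. Each level of the tree thus costs $\OO(n)$.

The numbers $\max_IF$, $\min_IF$ and $\max\{F(v)-F(u):u\le v\text{ in }I\}$ are extrema of one linear functional over $\KK_I$ and $\RR_I$. They are found by locating its direction, or the opposite one, in the sorted list of edge normals.

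Split the range of a query into $\OO(\log n)$ nodes. For (i), take the best of their maximizers. For (ii), find the first node whose maximum passes the threshold, and descend from it. For (iii), scan the nodes from left to right, and keep the minimum $F_{\min}$ of $F$ over the part already scanned, initially $\infty$. A node $I$ contains a solution $v$ if and only if $\max_IF-F_{\min}>z$ or the maximum over $\RR_I$ exceeds $z$. Descend from the first such node, applying the same test to the left child and updating $F_{\min}$ whenever that child is passed over.

Each query explores a connected set of $\OO(\log n)$ nodes, with the same two search keys at every node. We use fractional cascading \citep{ChazelleGuibas}: given sorted lists of total length $N$ at the nodes of a graph of bounded degree, after $\OO(N)$ preprocessing a key can be located at $r$ nodes, explored in a connected order, in time $\OO(r+\log N)$. This gives the claim. \qed

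\section{Proof for Section~\ref{Sec:Sharp}}
\label{App:Sharp}

Let $\delta>0$ be small, depending only on $\vartheta$, and put $\varepsilon=\delta/U$. In this appendix, $C$ denotes absolute constants.

\paragraph{Data.} For each $e\in1\col J$, form a block of $L=2U+4$ observations
\[
 1+\varepsilon,\ \ldots,\ 1+(U+1)\varepsilon,\quad U+1,\quad
 1-\varepsilon,\ \ldots,\ 1-(U+1)\varepsilon,\quad -3(U+1).
\]
It consists of a ramp, a spike, a second ramp and a drop, and its sum is zero. For each $u$ with $e\notin A_u$, raise the cumulative sum at local time $u$ by $\varepsilon/4$, and lower the one at local time $U+2+u$ by $\varepsilon/4$. This changes only the ramps, and each observation by at most $\varepsilon/4$. Concatenate the blocks and append one very negative observation $y_n$. Store $\y$ and the membership table of the sets.

\paragraph{Model.} Given $u,v$, put $\nu_1=1+\varepsilon(u+\frac12)$ and $\nu_2=1-\varepsilon(v+\frac12)$. Let states $1,2,3$ have means $\nu_1-\nu_2$, $\nu_1+\nu_2$ and $\nu_2-\nu_1$. Choose the variance $\sigma^2$ such that $g:=2U/\sigma^2=(\vartheta+\frac12)\lambda$. Then $\lambda<g<2\vartheta\lambda$ and $g\le3\lambda/2$, and
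\[
 \sigma^2G_{21}(t)=2\nu_2(S_t-\nu_1t),\quad
 \sigma^2G_{23}(t)=2\nu_1(S_t-\nu_2t),\quad
 \sigma^2G_{13}(t)=2(\nu_1-\nu_2)S_t.
\]
Take $\pi_1$ so close to $1$ that every Viterbi path starts in state $1$. State $3$ has the smallest mean, so $y_n$ can be fixed in advance such that, for all $u,v$, every Viterbi path and every maximizer of \eqref{Eq:Beta} with $\beta=\vartheta\lambda$ ends in state $3$.

\paragraph{Shape of the optimal paths.} For $t<n$ we have $|S_t|\le CU$, and $\nu_1-\nu_2\le3\delta$. Thus state $1$ gains at most $C\delta g$ over state $3$ on any subinterval of $1\col(n-1)$, and loses at most as much. Further, $y_t-\nu_2$ is $\OO(\delta)$ on the ramps, $U+\OO(\delta)$ at a spike, and below $-3U$ at a drop. Any two spikes are separated by a drop. Thus state $2$ gains at most $(1+C\delta)g$ over state $3$ on any such interval, and at least $(1-C\delta)g$ at a spike.

Consider a path that ends in state $3$, has $r$ changes, and has $r_2$ segments in state $2$. Its gain over the constant path $3$ is at most
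\[
 r_2g+C(r+1)\delta g.
\]
For a maximizer of \eqref{Eq:Beta}, this is at least $r\vartheta\lambda$. As $r_2\le(r+1)/2$ and $g/2<\vartheta\lambda$, we get $s_{\vartheta\lambda}=\OO(1)$ for small $\delta$.

A Viterbi path also starts in state $1$, so $r\ge\max(1,2r_2)$. Its gain minus $r\lambda$ is at least $g-2\lambda-C\delta g$, as is seen by using state $2$ at a single spike. In comparison, $r_2g-r\lambda$ equals $-r\lambda\le-\lambda$ if $r_2=0$. It is at most $g-3\lambda$ if $r=3$, and at most $\frac r2(g-2\lambda)$ if $r\ge4$. For small $\delta$, all these cases are excluded. Hence the path has the three segments $1,2,3$.

\paragraph{Location of the changes.} The times $a<b$ of the two changes maximize $G_{23}(b)-G_{21}(a)$. This is a positive multiple of $F_1(a)+F_2(b)$, where
\[
 F_1(a)=a-S_a/\nu_1,\qquad F_2(b)=S_b/\nu_2-b.
\]
Consider the local times $0\col(L-1)$ of a block. The function $F_1$ increases until $u$ and decreases on the rest of the first ramp. It then falls by at least $U/2$ at the spike and regains only $\OO(\delta U)$. So it is maximal at $u$. The function $F_2$ increases until $U+2+v$ and decreases afterwards. In block $e$, the two maxima add up to
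\[
 F^*-\frac{\varepsilon}{4}\Bigl(\frac{1_{[e\notin A_u]}}{\nu_1}+\frac{1_{[e\notin A_v]}}{\nu_2}\Bigr),
\]
where $F^*$ does not depend on $e$. If $b$ lies in a later block than $a$, or $b=n-1$, then $F_1(a)+F_2(b)\le F^*-L$. Consequently both changes lie in one block $e$, and $e\in A_u\cap A_v$ whenever this intersection is nonempty. Two look-ups in the membership table answer the query. \qed

\section{Proof for Section~\ref{Sec:Rare}}
\label{App:Rare}

From now on Assumption~\ref{Aspt:Rare} holds, and $C$ denotes constants that may change from line to line. For all models in $\MM_p$, the numbers $\cl$, $\cu$ and $\lambda$ lie within $C$ of $\ell$, and hence in $[\ell/2,2\ell]$. There is also a constant $C_1$ such that, for all these models and $j\ne k$,
\begin{equation}
\label{Eq:Dominate}
 G_{jk}(t-1,t)+\frac1{\cl}\ \le\ \xi_{jk}(y_t):=\log\frac{f_j^o(y_t)}{f_k^o(y_t)}+\frac{C_1(1+|y_t|)}{\ell}.
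\end{equation}

We condition on $\X$. Let $(t_0,t_1]$ be the intersection of one of its segments with $(1,n]$, and let $k$ be the state there. For $t_0\le u<v\le t_1$, define
\[
 Z(u,v):=\max\Bigl\{\sum_{t=u+1}^v\xi_{x_tk}(y_t)-\frac\ell2\,\#\{t\in(u,v-1]:x_t\ne x_{t+1}\}\Bigr\},
\]
where the maximum is over all $x_{u+1},\ldots,x_v\ne k$. Put $Z(u,u):=0$ and $Z^*(v):=\max_{u\in t_0\col v}Z(u,v)$. These quantities do not depend on the model used for decoding.

\begin{Lemma}
\label{Lem:Tails}
There is a constant $\omega<1$ such that, for $0\le z<\ell$ and $t_0\le u\le v\le t_1$,
\[
 \Pr\bigl(Z^*(v)\ge\ell-z\mid\X\bigr)\le Cpe^{z},\qquad
 \Pr\bigl(Z(u,v)\ge-4\ell\mid\X\bigr)\le me^{2\ell}\omega^{v-u}.
\]
\end{Lemma}

\begin{proof}
Write $\Ex_k$ for expectation under $f_k^o$, and let
\[
 \varphi(\gamma,\varepsilon):=\Ex_k\bigl[(f_j^o/f_k^o)^\gamma(Y)\,e^{\varepsilon(1+|Y|)}\bigr].
\]
By the moment assumption, $\varphi$ is finite and smooth near $(1,0)$ and near $(\frac12,0)$. We have $\varphi(1,0)=1$ and $\varphi(\frac12,0)<1$. Moreover, $\partial_\gamma\varphi(1,0)$ is a Kullback--Leibler divergence, hence positive. By Taylor expansion and continuity, there are constants $A$ and $\omega_0<1$ such that, for small $p$ and $\gamma:=1-A/\ell$,
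\[
 \Ex_ke^{\gamma\xi_{jk}}\le1-1/\ell,\qquad \Ex_ke^{\xi_{jk}/2}\le\omega_0\qquad(j\ne k).
\]

Fix $v$. Let $W_u$ be the sum, over the paths in the definition of $Z(u,v)$, of the exponential of $\gamma$ times the expression in braces. Then $W_u\ge e^{\gamma Z(u,v)}$ and $\Ex W_{v-1}\le m$. When $u$ decreases by one, the conditional expectation is multiplied by at most $(1-1/\ell)(1+me^{-\gamma\ell/2})\le1$. The maximal inequality for nonnegative supermartingales bounds the first probability by $me^{-\gamma(\ell-z)}\le me^Ape^z$.

With $\frac12$ in place of $\gamma$, the factor per step is at most $\omega_0(1+me^{-\ell/4})\le\omega:=(1+\omega_0)/2$. Markov's inequality gives the second bound.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{Thm:Rare}}]
We bound the number of stages. The last stage and those that straddle a change of $\X$ contribute $\OO(s)$ in expectation. Consider any other stage $a\col b$. It lies in some $t_0\col t_1$ as above and is closed by a state $i$.

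If $i=k$, then $G_{jk}(u,b)>\lambda$ for some $j$ and some $u\ge a$, so $Z^*(b)>\lambda$.

If $i\ne k$, then $D_{ik}(v)\ge\lambda$ for some $v\in a\col b$, because $i$ is active. Thus
\begin{equation}
\label{Eq:Contender}
 \tV_v(i)-\tV_v(k)\ge\lambda-\cu.
\end{equation}
Take an optimal walk from time $t_0$ to $(a,i)$ and prolong it in state $i$ until $v$. Its value is $\tV_v(i)$. Suppose that it visits $k$, and leaves $k$ for the last time at $u\le a$. Then
\[
 \tV_v(i)\le V_u(k)-\cl+G_k(u,v)+Z(u,v),\qquad
 \tV_v(k)\ge V_u(k)+G_k(u,v).
\]
By \eqref{Eq:Contender}, $Z^*(v)\ge\lambda-\cu+\cl$. Suppose instead that it never visits $k$, and starts in $h$. Then
\[
 \tV_v(i)\le V_{t_0}(h)+G_k(t_0,v)+Z(t_0,v),\qquad
 \tV_v(k)\ge V_{t_0}(h)-\cu+G_k(t_0,v).
\]
By \eqref{Eq:Contender}, $Z(t_0,v)\ge\lambda-2\cu\ge-4\ell$.

Let $T$ be the largest $t\in0\col(t_1-t_0)$ with $Z(t_0,t_0+t)\ge-4\ell$. We have shown that the stage either contains a time $v$ with $Z^*(v)\ge\ell-C$, or starts no later than $t_0+T$.

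By Lemma~\ref{Lem:Tails}, the expected number of such times $v$, over all segments, is $\OO(np)$. Each of them belongs to at most two stages.

Of the stages that start no later than $t_0+T$, all but one lie in $t_0\col(t_0+T)$. Each contains an interval on which some $G_{ji}$ increases by more than $\lambda\ge\ell/2$. Since $|G_{ji}(t-1,t)|\le C(1+|y_t|)$, their number is at most
\[
 1+\frac C\ell\sum_{t=1}^T(1+|y_{t_0+t}|).
\]
Lemma~\ref{Lem:Tails} gives $\Pr(T\ge t\mid\X)\le\min(1,Ce^{2\ell}\omega^t)$. By the Cauchy--Schwarz inequality, the last display has conditional expectation at most
\[
 1+\frac C\ell\sum_{t\ge1}\Pr(T\ge t\mid\X)^{1/2}=\OO(1).
\]
Summing over the segments of $\X$ gives a bound on the number of stages that does not depend on the model and has expectation $\OO(s)$.
\end{proof}

\section{Proofs for Sections~\ref{Sec:Post} and~\ref{Sec:Multi}}
\label{App:Post}

Put $q:=e^{-\cl}$, $\rho:=2q\cl$ and $w:=\lceil8\cu^2\rceil$. For small $p_0$ we have $\cl\ge2$, $H\ge1$ and $\rho\le\frac12$. The \textit{core} of a calm interval $(a,b]$ is $(a+w,b-w]$, which may be empty. Cores play the role of the barriers of \citet{LemberKoloydenko}. The next lemma is proved by a Peierls-type argument. Posterior probabilities refer to the model used for decoding.

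\begin{Lemma}
\label{Lem:Calm}
Let $(a,b]$ be calm for $k$, and let $t\in(a,b-w]$. Condition on $\y$, $X_a=i$ and $X_{b+1}=l$. If $i=k$ or $t>a+w$, the odds of $X_t\ne k$ against $X_t=k$ are at most $\rho$. Moreover, every Viterbi path equals $k$ on the core.
\end{Lemma}

\begin{proof}
Let $\x$ be a path with $x_a=i$, $x_{b+1}=l$ and $x_t\ne k$. Let $(u,v]\ni t$ be the maximal subinterval of $(a,b]$ on which $\x$ avoids $k$. Write $L=v-u$, and let $r$ be the number of segments of $\x$ there. Let $\x'$ equal $k$ on $(u,v]$ and $\x$ elsewhere. By \eqref{Eq:Calm}, the likelihood ratio of $\x$ to $\x'$ is at most
\[
 (qe^H)^re^{-L/\cl}\cdot
 \begin{cases}
 q&\text{if }x_u=x_{v+1}=k,\\
 q^{-1}e^{2\cu}&\text{otherwise.}
 \end{cases}
\]
In the second case, either $u=a$ and $i\ne k$, or $v=b$. Both imply $L>w$.

The path $\x$ is determined by $\x'$, the states and lengths of the $r$ segments, and the position of $(u,v]$. There are at most $L$ positions in the first case and at most two in the second. Since $\sum_{L'\ge1}e^{-L'/(2\cl)}\le2\cl$ and $qe^H=1/(4m\cl)$, the sum of $(qe^H)^re^{-L/(2\cl)}$ over all $r$, states and lengths is at most $\sum_{r\ge1}2^{-r}=1$. Hence, for fixed $\x'$, the likelihood ratios add up to at most
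\[
 q\,\max_{L>0}Le^{-L/(2\cl)}+2q^{-1}e^{2\cu}e^{-w/(2\cl)}\le q\cl+2q\le\rho.
\]
Summing over $\x'$ proves the first claim. In particular, each single ratio is smaller than $1$, which proves the second.
\end{proof}

The lemma has three consequences. First, $k$ is the PMAP state on the core. Second, applying it to $(t-1,b]$ gives
\begin{equation}
\label{Eq:Hazard}
 \Pr(X_t\ne k\mid X_{t-1}=k,\y)\le\rho\qquad\text{for $t$ in the core.}
\end{equation}

The third consequence is forgetting. Let $M_t(i,j):=\exp(G_j(t-1,t)-c_{ij})$. The forward and backward vectors are given by
\[
 A_1(i)=e^{V_0(i)+G_i(0,1)},\quad A_t=A_{t-1}M_t,\qquad
 B_n\equiv1,\quad B_{t-1}=M_tB_t.
\]
The posterior probability of $X_t=j$ is proportional to $A_t(j)B_t(j)$. Given $X_{t-1}=i$, it is proportional to $M_t(i,j)B_t(j)$. We measure errors in Hilbert's projective distance $\max_{i,j}\log\bigl(z_iz'_j/(z_jz'_i)\bigr)$ between positive vectors $z,z'$. By \citet{Birkhoff}, a positive matrix whose image has diameter $\Delta$ contracts this distance by the factor $\tanh(\Delta/4)<1$.

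Consider a product $M_{u+1}\cdots M_{u+2w+2}$ with all indices in an interval that is calm for $k$. Apply Lemma~\ref{Lem:Calm} to $(u,u+2w+1]$ and $t=u+w+1$. It shows that the $(i,l)$ entry of the product lies between $1$ and $\frac32$ times
\[
 (M_{u+1}\cdots M_t)(i,k)\cdot(M_{t+1}\cdots M_{u+2w+2})(k,l).
\]
Thus $\Delta\le2\log\frac32<1$, for the product and for its transpose. Consequently there is $R=\OO(w\log n)$, with $R\ge w$, such that $R$ consecutive steps of either recursion inside a calm interval bring any two positive vectors within distance $n^{-3}$.

\begin{proof}[\textbf{Proof of Theorem~\ref{Thm:Post}}]
\textbf{Partition.} Cut $(1,n-1]$ from left to right into calm intervals, each as long as possible. A single time is calm for the state with the largest gain there, so the process always advances. By Lemma~\ref{Lem:Storage}(iii), each interval costs $\OO(\log n)$. Subintervals of calm intervals are calm, so the number $N$ of intervals obtained is minimal.

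We have $H\ge\ell-\log\ell-C$. Form another partition by cutting at the changes of $\X$ and making a singleton of each $v$ with $Z^*(v)\ge\ell-\log\ell-C$. By \eqref{Eq:Dominate}, the remaining pieces are calm for the true state, for all models in $\MM_p$. By Lemma~\ref{Lem:Tails}, $N$ is therefore bounded, simultaneously over $\MM_p$, by a variable with expectation $\OO(s\ell)$.

\textbf{Forward and backward vectors.} Run the backward recursion with one modification. In each interval $(a,b]$ longer than $R+2w$, jump from $b-w$ to $a+w+R$ and restart there with the vector of ones. This gives $B_t$ within distance $n^{-3}$ at all times outside the cores, in $\OO(RN)$ operations. Errors do not accumulate, because no step increases the distance and each restart is followed by $R$ calm steps. The $A_t$ are treated symmetrically.

For $t$ in a core, $B_t$ can be computed on demand to the same accuracy in $\OO(R)$ operations. Start from the vector of ones at $t+R$ if $t+R\le b$, and from the stored $B_b$ otherwise.

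\textbf{Part (i).} On each core, output its state $k$. Elsewhere, maximize the product of the approximate vectors. At each time, the posterior probability of the chosen state is at least $e^{-2n^{-3}}$ times the largest one. The total excess is at most $2n^{-2}\le1/n$.

\textbf{Part (ii).} The usual sampler draws $X_1,X_2,\ldots$ successively, by comparing independent uniform variables $U_t$ with the cumulative conditional probabilities. We compute the same function of $(U_t)$, but generate the $U_t$ only where they are needed.

On a core, order the states so that $k$ comes last. By \eqref{Eq:Hazard}, $X_{t-1}=k$ and $U_t>\rho$ imply $X_t=k$. While in state $k$, we may thus use one geometric variable to skip to the next time with $U_t\le\rho$, at which $U_t$ is uniform on $[0,\rho]$, or else to the end of the core. This is the thinning device of \citet{LewisShedler}.

At all times that are not skipped, we use the approximate $B_t$. The cumulative probabilities are then accurate to $2n^{-3}$. If $U_t$ falls within $2n^{-3}$ of one of the computed values, we run the full backward recursion and finish with exact values. This has probability $\OO(n^{-2})$ and costs $\OO(n)$. In either case every decision agrees with that of the usual sampler, so the output has exactly the posterior distribution.

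An on-demand computation occurs only at core times with $U_t\le\rho$ or $X_{t-1}\ne k$. By Lemma~\ref{Lem:Calm}, their expected number is at most $2\rho n+N$. Both parts thus cost $\OO(R(N+\rho n))$. Since $R=\OO(\ell^2\log n)$ and $\rho n=\OO(s\ell)$, the theorem follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{Thm:Multi}}]
Lemmas~\ref{Lem:Tails} and~\ref{Lem:Calm} hold in any dimension, with the same proofs. In the proof of Theorem~\ref{Thm:Post}, only the construction of the partition used $d=1$. Given a partition into $N$ calm intervals, a Viterbi path is known on the cores by Lemma~\ref{Lem:Calm}. The ordinary recursion completes it on the remaining $\OO(wN)$ times. It thus suffices to find such a partition.

Put $L_0=\lceil\log^2n\rceil$. For each $L\in1\col L_0$ and each half-open unit cube of the integer grid, store the sorted list of those $v$ for which $S_v-S_{v-L}$ lies in the cube. Keep only the nonempty lists, together with the $S_t$. By sorting, this takes $\OO(n\log^3n)$ operations. With probability at least $1-n^{-3}$, all $|y_t|$ are at most $C\log n$, and then there are $\OO(\log^{3d+2}n)$ lists.

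Given a model, $G_{jk}(v-L,v)+L/\cl$ is an affine function of $S_v-S_{v-L}$ that varies by at most $C$ on a cube. \textit{Flag} a list for $k$ if, for some $j\ne k$, the supremum of this function on its cube exceeds $H$ when $L<L_0$, or exceeds $0$ when $L=L_0$. Call an interval \textit{certified} for $k$ if it contains no window $(v-L,v]$ from a list flagged for $k$. A certified interval is calm, because every window splits into pieces of length $L_0$ and at most one shorter piece. Subintervals of certified intervals are certified. For small $p_0$, a single time is certified for the state with the largest gain there.

The greedy partition into certified intervals is therefore minimal. Each of its intervals is found by one binary search per list. To bound their number, cut at the changes of $\X$ and make a singleton of each $v$ for which
\[
 Z^*(v)\ge\ell-\log\ell-C\qquad\text{or}\qquad Z(v-L_0,v)\ge-4\ell.
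\]
The second condition applies only if the window lies in one segment of $\X$. By \eqref{Eq:Dominate}, the remaining pieces are certified for all models in $\MM_p$. By Lemma~\ref{Lem:Tails} and $\ell\le\log n$, the expected number of pieces is $\OO(s\ell+n^3\omega^{L_0})=\OO(s\log n)$.

The partition thus costs $\OO(s\log^{3d+4}n)$ in expectation. On the exceptional event of probability at most $n^{-3}$, it costs $\OO(n^2\log^3n)$, which is negligible. The remaining work is $\OO(s\log^4n)$ in expectation, as before.
\end{proof}

\end{document}
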